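\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\bbeta}{\bm{\beta}}

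\begin{document}
\title{Dimension-free and minimax optimal convergence rates for forward gradient descent in the linear regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward gradient descent learns from one directional derivative per sample. For linear regression with $d$ parameters and $k$ samples, the known rate is $d^2/k$, with constants that deteriorate with the condition number. We prove guarantees that involve neither $d$ nor the condition number. We first analyze the original method, and then a variant that learns its perturbations by an anti-Hebbian rule. In the rate of this variant, $d$ is replaced by an effective dimension. For bounded signal-to-noise ratio, the rate is minimax optimal up to universal constants, for every prescribed decay of the spectral tail sums. If the eigenvalues of the design decay like $i^{-q}$, the original method has prediction error $k^{-q/(2q+1)}$, while the variant attains the optimal rate $k^{-q/(q+2)}$. For small noise, two further regimes appear, and we determine their minimax rates too.
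\end{abstract}

\section{Introduction}

Backpropagation sends information backwards along the connections of a network, and it is doubtful that biological neurons can do this. A directional derivative of the loss, on the other hand, can be computed in the forward pass. Forward gradient descent \cite{Baydin} builds its updates from such derivatives. It is therefore a natural test case for the statistical price of learning without a backward pass.

Bos and Schmidt-Hieber \cite{BSH} studied this price in the linear model with design $\mN(0,\Sigma)$ and unit noise variance. Let $\Sigma$ be positive definite with condition number $\kappa$, let $a>2$, and put $k_0=a\kappa^2(d+2)^2$. For the learning rate $a/(\lambda_{\min}(\Sigma)(k+k_0))$, their Theorem 3.3 states that
\begin{equation}\label{eq:old}
\E\|\bt_k-\bt_\star\|^2\le\Big(\frac{1+k_0}{k+k_0}\Big)^a\E\|\bt_0-\bt_\star\|^2+\frac{2ea\kappa(d+2)^2}{\lambda_{\min}(\Sigma)(k+k_0)}.
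\end{equation}
With $a=\log d$, this gives the rate $d^2\log(d)/k$. Dexheimer and Schmidt-Hieber \cite{DSH} obtained $d^2/k$ for bounded designs, and faster rates if samples are reused. They allow singular $\Sigma$, but their bound depends on the smallest nonzero eigenvalue. Schmidt-Hieber and Koolen \cite{SHK} showed that $d^2/k$ cannot be improved if $\Sigma=I_d$ and $k\ge d^2$. These results leave open what happens if $d$ is large and the spectrum decays gradually.

In this article we keep the budget of one forward pass per sample and remove both $d$ and $\kappa$. Let $\tr_m(\Sigma)$ be the sum of all but the $m$ largest eigenvalues and let $\sigma^2$ be the noise variance. If $\|\bt_\star\|\le R$ and $R^2\tr(\Sigma)\le\sigma^2$, we obtain the prediction error
\begin{equation}\label{eq:new}
\min_{m\ge1}\Big\{\frac{R^2\tr_m(\Sigma)}{m}+\frac{\sigma^2m^2}{k}\Big\},
\end{equation}
without knowledge of the eigenvectors, and we prove a matching minimax lower bound. For smaller noise, the cost of finding good perturbations can dominate. We determine the resulting sample complexity up to constants for polynomial decay, and up to a squared logarithm in general.

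In zeroth-order optimization, bounds in terms of the trace of the Hessian appear in \cite{Malladi,Yue}. Recent rates under interpolation \cite{GC} carry a factor $d$. For quadratic bandits, \cite{Yu} attains Hessian-dependent optimal rates without knowing the Hessian, asymptotically in fixed dimension. Covariance estimation from non-adaptive projections is treated in \cite{AKS}. Closest to one term in our lower bound is the query bound of order $dp^2$ for locating a $p$-dimensional subspace in bandit PCA \cite{BOS}.

Section \ref{S:method} defines the two update rules. Section \ref{S:results} states and discusses the rates, and Section \ref{S:proofs} contains the proofs.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the Loewner order and $P_S$ for the orthogonal projection on a subspace $S$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$, with orthonormal eigenvectors $\mathbf e_i$, and $\tr_j(\Sigma):=\sum_{i>j}\lambda_i$. The letters $c,C$ denote positive universal constants that may change from line to line.

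\section{Forward gradient descent with fixed and learned perturbations}\label{S:method}

The data are i.i.d.\ copies of
\[
\bX\sim\mN(0,\Sigma),\qquad Y=\bX^\top\bt_\star+\epsilon .
\]
Here $\Sigma\ne0$ is unknown and may be singular. The noise $\epsilon$ is independent of $\bX$ and centered, with variance $\sigma^2>0$. All our bounds are uniform in $\sigma$. We measure the prediction error
\[
\mE(\bt):=(\bt-\bt_\star)^\top\Sigma(\bt-\bt_\star)\ \ge\ \lambda_d\|\bt-\bt_\star\|^2 .
\]
Let $L(\bt)=\frac12(Y-\bX^\top\bt)^2$, always evaluated on a fresh sample. Forward gradient descent is the recursion
\begin{equation}\label{eq:fgd}
\bt_n=\bt_{n-1}-\alpha_n\big(\nabla L(\bt_{n-1})^\top\bxi_n\big)\bxi_n,\qquad \bxi_n\sim\mN(0,I_d),
\end{equation}
where $\bt_0$, the $\bxi_n$ and the data are independent.

A forward pass at the parameter $\bv$ in direction $\bu$ computes the loss and its directional derivative from the three numbers
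\begin{equation}\label{eq:pass}
(Y,\ \bX^\top\bv,\ \bX^\top\bu).
\end{equation}
A \emph{forward method} chooses $(\bu,\bv)$ for each of $k$ fresh samples, based on its earlier observations and on independent randomness. It observes \eqref{eq:pass} and finally returns an estimator. Memory and computation are unrestricted.

The perturbations in \eqref{eq:fgd} are isotropic, so $\bX^\top\bxi_n$ is dominated by the leading eigendirections even after these have been learned. To avoid this, we perturb within a pool of $D$ directions, the columns of $A\in\R^{d\times D}$, and decorrelate the pool during training. A \emph{normalizer} is a quantity
\[
\widehat t=\frac19\sum_{i=1}^9(\bX_i^\top A\bxi_i)^2,\qquad\bxi_i\sim\mN(0,I_D),
\]
computed from nine fresh samples. One \emph{round} with learning rates $(\rho,\eta)$ consists of the two consecutive updates
\begin{align}
\bt&\leftarrow\bt-\frac{\rho}{\widehat t}\,\big(\nabla L(\bt)^\top A\bxi\big)A\bxi,\label{eq:step1}\\
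A&\leftarrow A-\frac{\eta(D-1)(D+2)}{\widehat t}\,(\bX^\top A\ba)(\bX^\top A\bb)\,A\bb\ba^\top.\label{eq:step2}
\end{align}
Here $\bxi\sim\mN(0,I_D)$ and $(\ba,\bb)$ is a uniformly distributed orthonormal pair in $\R^D$. Each update uses its own fresh sample and normalizer, so a round takes $20$ samples. The data enter only through directional derivatives of the loss, with the label set to zero in \eqref{eq:step2} and in $\widehat t$.

Update \eqref{eq:step2} subtracts from one direction a multiple of another, in proportion to their joint response. It is thus an anti-Hebbian rule \cite{Foldiak}, and a rank-one relative of serial whitening \cite{CL}. Adapting the covariance of the perturbations is also the idea behind \cite{HO}. The price is that $dD$ numbers must be stored.

The method has two tuning parameters, an integer $m\ge1$ and a real number $\nu\ge1$. Put $D=4m$ and $n=\lfloor k/60\rfloor$. Start from a deterministic $\bt_0$ and from $A_0$ with i.i.d.\ $\mN(0,1)$ entries. Run three phases of $n$ rounds each. In the $\ell$-th round of the respective phase, use
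\[
\begin{array}{lll}
\text{I:}&\eta=c_1/\sqrt{nD},&\rho=\eta/c_0,\\[2pt]
\text{II:}&1/\eta=D^2/c_1+(\ell-\lceil n/2\rceil)_+/(2D),\quad&\rho=\eta/c_0,\\[2pt]
\text{III:}&\eta=0,&\rho=c_0\nu D/n.
\end{array}
\]
The small universal constants $c_0$ and $c_1\le c_0^2$ are fixed in Section \ref{S:upper}. Schedules like the one in phase II are familiar from \cite{Stich}. The estimator $\widehat\bt$ is the average of the $n$ iterates at which the rounds of phase III start.

\section{Convergence rates in the linear regression model}\label{S:results}

We begin with the unmodified rule \eqref{eq:fgd} and deterministic learning rates $0<\alpha_n\le\bar\alpha$. Put $t_n=\sum_{\ell\le n}\alpha_\ell$, $\pi_{\ell,n}(\lambda)=\prod_{\ell<r\le n}(1-2\alpha_r\lambda)$, $w_i=\E\langle\bt_0-\bt_\star,\mathbf e_i\rangle^2$, and
\[
B_k=\sum_iw_i\lambda_i\pi_{0,k}(\lambda_i),\qquad V_k=\tr(\Sigma)\sum_{\ell=1}^k\alpha_\ell^2\sum_i\lambda_i\pi_{\ell,k}(\lambda_i).
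\]

\begin{Theorem}[Fixed perturbations]\label{T:plain}
If $2\bar\alpha\lambda_1\le1$, then $\E\,\mE(\bt_k)\ge B_k+\sigma^2V_k$. If $\bar\alpha\tr(\Sigma)\big(1+\sum_i\min(1,t_k\lambda_i)\big)\le1/40$, then
\[
\E\,\mE(\bt_k)\le\frac{2e^{-\lambda_dt_k}}{t_k}\,\E\|\bt_0-\bt_\star\|^2+18\sigma^2V_k .
\]
\end{Theorem}

To compare with \eqref{eq:old}, let $\lambda_d>0$, $a\ge1$, $k_0=80ad\tr(\Sigma)/\lambda_d$ and $\alpha_n=a/(\lambda_d(n+k_0))$. Since $\alpha_n(1-\alpha_n\lambda_i)\le\alpha_{n+1}$, induction for each $i$ gives $V_k\le d\tr(\Sigma)\alpha_{k+1}$. Hence, for $k\ge2k_0$,
\[
\E\|\bt_k-\bt_\star\|^2\le2\Big(\frac{1+k_0}{k+k_0}\Big)^a\E\|\bt_0-\bt_\star\|^2+\frac{18a\sigma^2d\tr(\Sigma)}{\lambda_d^2(k+k_0)} .
\]
This has the form of \eqref{eq:old}, with a burn-in time that is linear instead of quadratic in $\kappa$.

The theorem also applies for $k\ll d$. For the constant rate $\alpha_n=1/(\lambda k)$ and $\E\|\bt_0-\bt_\star\|^2\le R^2$, its upper bound is at most
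\begin{equation}\label{eq:const}
2\lambda R^2+\frac{18\sigma^2}{k}\cdot\frac{\tr(\Sigma)}{\lambda}\cdot\sum_i\min\Big(1,\frac{\lambda_i}\lambda\Big).
\end{equation}
The last factor is an effective dimension, while $\tr(\Sigma)/\lambda$ can be much larger. Learning the perturbations reduces this factor to an effective dimension as well.

\begin{Theorem}[Learned perturbations]\label{T:learned}
If $\|\bt_0-\bt_\star\|\le R$ and $n\ge\nu D^2$, then, with $T=\tr(\Sigma)$,
\begin{equation}\label{eq:main}
\E\,\mE(\widehat\bt)\le C\Big\{\frac{R^2\tr_m(\Sigma)}m+\frac{\nu\sigma^2m^2}k+\frac{R^2T}{\nu m}\,e^{-ck/m^3}\Big\}.
\end{equation}
More generally, let $0\le j\le m$ and $T_0\ge\dots\ge T_j>0$ with $T_i\ge\tr_i(\Sigma)$. If $k\ge Cm\big(\sum_{i=0}^{j-1}\log(T_i/T_j)\big)^2$, then \eqref{eq:main} holds with $T=T_j$.
\end{Theorem}

Given $m$ and $\nu$, the method uses no information about $\Sigma$, $R$ or $\sigma$. In the setting of \eqref{eq:old}, take $m=d$ and $\nu=1$. The mean squared error is then at most $C\sigma^2d^2/(\lambda_dk)$ plus an exponentially decreasing term, so the factor $\kappa\log d$ disappears.

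To discuss optimality, fix $R>0$ and any numbers $T_0\ge T_1\ge\dots\ge T_d=0$. Assume Gaussian noise and define
\[
\mR_k:=\inf_{\text{forward methods}}\ \sup\big\{\E\,\mE(\widetilde\bt):\ \|\bt_\star\|\le R,\ \tr_j(\Sigma)\le T_j\text{ for all }j\big\},
\]
where $\widetilde\bt$ is the output of the method. For an accuracy $0<\delta\le R^2T_0$, let $m=m(\delta)$ be the smallest integer $m\ge1$ with $R^2T_m\le m\delta$. Put
\[
x=1+\frac{\sigma^2}\delta,\qquad\tau_j=\max\Big(\frac{R^2T_j}\delta,\,m\Big),\qquad\gamma_j=\sum_{i=0}^{j-1}\log\frac{\tau_i}{\tau_j},
\]
\[
\underline k(\delta)=m\min_{0\le j\le m}(j^2+\tau_jx),\qquad\overline k(\delta)=m\min_{0\le j\le m}(\gamma_j^2+\tau_jx).
\]

\begin{Theorem}[Sample complexity]\label{T:minimax}
If $k\ge C\,\overline k(\delta)$, then $\mR_k\le C\delta$, and $\widehat\bt$ attains this bound for suitable $m,\nu$. If $1\le k\le c\,\underline k(\delta)$, then $\mR_k\ge c\delta$.
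\end{Theorem}

The term $mj^2$ is the cost of removing the $j$ leading eigendirections from $m$ perturbations. The term $m\tau_jx$ is the cost of forward gradient descent afterwards. Since $\gamma_j\le j\log(R^2T_0/\delta)$, we always have $\overline k(\delta)\le\underline k(\delta)\log^2(eR^2T_0/\delta)$. In the following two cases there is no logarithmic gap.

\begin{Corollary}[Minimax rates]\label{C:rates}
(i) If $R^2T_0\le\sigma^2$, then for all $k,d$ and $(T_j)$, with universal constants,
\[
\mR_k\asymp\min\Big\{R^2T_0,\ \min_{1\le m\le d}\Big(\frac{R^2T_m}m+\frac{\sigma^2m^2}k\Big)\Big\}.
\]
(ii) Let $q\ge1$, $T_j=(j+1)^{1-q}$ for $j<d$, $R=1$, $\sigma\le1$ and $d\ge C_q\sqrt k$. With constants depending only on $q$,
\[
\mR_k\asymp\Big(\frac{\sigma^2}k\Big)^{\frac q{q+2}}+\Big(\frac{\sigma^4}{k^{q+1}}\Big)^{\frac q{5q+1}}+k^{-\frac{q(q+1)}{3q+1}} .
\]
\end{Corollary}

For $q=1$, only the trace is constrained and the rate is $(\sigma^2/k)^{1/3}+k^{-1/2}$. Taking $\lambda$ in \eqref{eq:const} to be a large multiple of this rate shows that the original rule \eqref{eq:fgd} is then minimax optimal.

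For $q>1$ it is not. Let $\sigma=1$, $\bt_0=0$, $d\ge k$ and $\lambda_i=(1-1/q)i^{-q}$. For any learning rates with $4\bar\alpha\lambda_1\le1$, we have $\pi_{\ell,k}(\lambda_i)\ge e^{-4\lambda_it_k}$ and $\sum_\ell\alpha_\ell^2\ge t_k^2/k$. By Theorem \ref{T:plain}, the worst-case error of $\bt_k$ is $\gtrsim1$ if $t_k\le1$, and $\gtrsim t_k^{-1}+t_k^{1+1/q}/k$ otherwise. Together with \eqref{eq:const}, this identifies the best rate of $\bt_k$ as $k^{-q/(2q+1)}$. Learned perturbations improve it to $k^{-q/(q+2)}$. With fully observed data, the classical rate is $k^{-q/(q+1)}$, see \cite{CDV}.

We leave open how to close the logarithmic gap in Theorem \ref{T:minimax}, and how to choose $m$ and $\nu$ from the data.

\section{Proofs}\label{S:proofs}

\subsection{Proof of Theorem \ref{T:plain}}

We reduce the risk to a Volterra inequality, as is done for stochastic gradient descent in \cite{Paquette}. Let $Q_n=\E[(\bt_n-\bt_\star)(\bt_n-\bt_\star)^\top]$ and $r_n=\tr(\Sigma Q_n)=\E\,\mE(\bt_n)$. Theorem 3.2 in \cite{BSH}, rescaled to noise variance $\sigma^2$, states that
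\[
Q_n=Q_{n-1}-\alpha_n(\Sigma Q_{n-1}+Q_{n-1}\Sigma)+\alpha_n^2\big(2H+\tr(H)I_d\big),\quad H=2\Sigma Q_{n-1}\Sigma+(\sigma^2+r_{n-1})\Sigma .
\]
Since $\Sigma Q_{n-1}\Sigma\preceq r_{n-1}\Sigma$, the eigenvalues of $2H+\tr(H)I_d$ lie between $1$ and $9$ times $(\sigma^2+r_{n-1})\tr(\Sigma)$. Put $K_{n\ell}=\alpha_\ell^2\tr(\Sigma)\sum_i\lambda_i\pi_{\ell,n}(\lambda_i)$. Iterating the recursion for $\mathbf e_i^\top Q_n\mathbf e_i$ gives
\[
B_n+\sum_{\ell\le n}K_{n\ell}(\sigma^2+r_{\ell-1})\le r_n\le B_n+9\sum_{\ell\le n}K_{n\ell}(\sigma^2+r_{\ell-1}).
\]
The lower bound follows. Moreover, $r_n\le x_n+y_n$, where $x_n=B_n+9\sum_{\ell\le n}K_{n\ell}x_{\ell-1}$ and $y_n=9\sum_{\ell\le n}K_{n\ell}(\sigma^2+y_{\ell-1})$.

Consider the non-increasing functions $f(t)=\bar\alpha\tr(\Sigma)\sum_i\lambda_ie^{-\lambda_it}$ and $g(t)=\sum_iw_i\lambda_ie^{-\lambda_it}$. We have $\int_0^{t_k}f\le1/40$ and $\int_0^\infty g\le w:=\sum_iw_i$. Because $\bar\alpha\lambda_1\le1/40$,
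\[
9K_{n\ell}\le10\alpha_\ell f(t_n-t_{\ell-1})e^{-\lambda_d(t_n-t_{\ell-1})},\qquad\sum_{\ell\le n}10\alpha_\ell f(t_n-t_{\ell-1})\le\tfrac14 .
\]
By induction $y_n\le\sigma^2$, and therefore $y_k\le18\sigma^2V_k$. For $z_n=e^{\lambda_dt_n}x_n$,
\begin{equation}\label{eq:volterra}
z_n\le g(t_n)+10\sum_{\ell\le n}\alpha_\ell f(t_n-t_{\ell-1})z_{\ell-1}.
\end{equation}
On intervals of length $\bar\alpha$, both $f$ and $g$ change by at most a factor $e^{1/40}$. Summing \eqref{eq:volterra} shows that $Z=\sum_{n\le k}\alpha_nz_{n-1}$ satisfies $Z\le e^{1/40}(w+Z/4)$, so $Z\le2w$. Now multiply \eqref{eq:volterra} by $t_n=(t_n-t_{\ell-1})+t_{\ell-1}$, and use $tg(t)\le w$ and $tf(t)\le1/40$ for $t\le t_k$. For $F=\max_{n\le k}t_nz_n$, this yields $F\le w+Z/4+F/4$. Hence $F\le2w$. \qed

\subsection{Proof of Theorem \ref{T:learned}}\label{S:upper}

We compare the iterates with a point $\bt^\circ=\bt_0-A_0\bbeta_0$, and maintain $\bbeta\in\R^D$ with $A\bbeta=\bt-\bt^\circ$. The proof rests on the potentials
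\[
U^S:=\tr(A^\top SA)\,\|\bbeta\|^2,\qquad0\preceq S\preceq\Sigma,
\]
which are invariant under rescaling of $A$. Let $\Sigma_j=\sum_{i>j}\lambda_i\mathbf e_i\mathbf e_i^\top$ and $b_m=R^2\tr_m(\Sigma)/m$. The first lemma adapts the Gaussian range finder argument of \cite{HMT}.

\begin{Lemma}\label{L:sketch}
One can choose $\bbeta_0$ as a function of $A_0$ such that $\E\,\mE(\bt^\circ)\le b_m$ and, initially, $\E U^{\Sigma_j}\le4R^2\tr_j(\Sigma)$ for all $j\ge0$.
\end{Lemma}

\begin{proof}
Work in the eigenbasis. Split $\bt_0-\bt_\star=(\bv_1,\bv_2)$ and the rows of $A_0$ into $\Omega_1,\Omega_2$ after the first $h=\min(2m,d)$ coordinates. Put $\bbeta_0=\Omega_1^\top(\Omega_1\Omega_1^\top)^{-1}\bv_1$. The inverse Wishart matrix $(\Omega_1\Omega_1^\top)^{-1}$ has mean $I_h/(D-h-1)$, so $\E\|\bbeta_0\|^2\le\|\bv_1\|^2/m$. We have $\bt^\circ-\bt_\star=(0,\bv_2-\Omega_2\bbeta_0)$. This vanishes if $h=d$. Otherwise $\lambda_{2m+1}\le\tr_m(\Sigma)/m$, and
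\[
\E\,\mE(\bt^\circ)\le\lambda_{2m+1}\|\bv_2\|^2+\tr_{2m}(\Sigma)\|\bv_1\|^2/m\le b_m .
\]
Let $s_i$ be the norm of the $i$-th row of $A_0$. The directions of the rows are i.i.d., symmetric and independent of the norms. Hence $\E[\|\bbeta_0\|^2\mid(s_i)_i]$ is a constant multiple of $\sum_{i\le h}v_{1,i}^2/s_i^2$, which is non-increasing in every $s_i$. It follows that $\E[s_i^2\|\bbeta_0\|^2]\le D\,\E\|\bbeta_0\|^2\le4R^2$. Multiply by $\lambda_i$ and sum over $i>j$.
\end{proof}

\begin{Lemma}\label{L:round}
There is a universal $c_0\in(0,1)$ with the following property. Consider one round started at $(\bt,A,\bbeta)$ with $\eta\le c_0\rho$ and $\rho\le c_0/D$. Put $M=A^\top\Sigma A$ and $N=A^\top SA$. The conditional expectation of $U^S$ after the round is at most
\[
(1+C\eta^2D)U^S-2\eta\frac{\tr(MN)}{\tr M}\|\bbeta\|^2-\frac\rho2\,\frac{\tr N}{\tr M}\,\mE(\bt)+C\big(\rho\,\mE(\bt^\circ)+\rho^2D\sigma^2\big).
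\]
\end{Lemma}

\begin{proof}
Update \eqref{eq:step2} multiplies $A$ by an invertible matrix, so $\tr M>0$ almost surely.

\emph{The normalizer.} The ratio $\widehat t/\tr M$ is an average of nine independent copies of a variable $W$, which is the product of a $\chi_1^2$ variable and an independent convex combination of $\chi^2_1$ variables. By convexity, $\E W^{-4/9}\le(\E(\chi_1^2)^{-4/9})^2<\infty$. The arithmetic-geometric mean inequality gives $\E(\tr M/\widehat t\,)^4\le C$. With Jensen's inequality, $\varphi:=\E[\tr M/\widehat t\,]\in[1,C]$.

\emph{Update \eqref{eq:step1}.} Call its result $\bt'$ and put $\bbeta'=\bbeta-(\rho/\widehat t\,)(\nabla L(\bt)^\top A\bxi)\bxi$. We use the three relations
\begin{gather*}
\E[(\bv^\top\bxi)^2\|\bxi\|^2]=(D+2)\|\bv\|^2,\qquad\E\|A^\top\nabla L(\bt)\|^2\le(\sigma^2+3\mE(\bt))\tr M,\\
\E[\nabla L(\bt)^\top A\bbeta]=(\bt-\bt_\star)^\top\Sigma(\bt-\bt^\circ)\ge\tfrac12\big(\mE(\bt)-\mE(\bt^\circ)\big).
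\end{gather*}
The first two give $\E\|\bbeta'-\bbeta\|^2\le C\rho^2D(\sigma^2+\mE(\bt))/\tr M$. For small $c_0$, it follows that
\begin{align}
\tr(M)\big(\E\|\bbeta'\|^2-\|\bbeta\|^2\big)&\le-\tfrac34\rho\,\mE(\bt)+C\big(\rho\,\mE(\bt^\circ)+\rho^2D\sigma^2\big),\label{eq:a}\\
\E[\bbeta'^\top M\bbeta']&\le C\big(\mE(\bt)+\mE(\bt^\circ)+\rho^2D\sigma^2\big).\label{eq:b}
\end{align}
For \eqref{eq:b}, we used $\bbeta^\top M\bbeta\le2\mE(\bt)+2\mE(\bt^\circ)$ and $\|M\|\le\tr M$.

\emph{Update \eqref{eq:step2}.} Condition on $\bbeta'$. Put $g=(\bX^\top A\ba)(\bX^\top A\bb)$ and $z=\eta(D-1)(D+2)g/\widehat t$. The new matrix is $A(I-z\bb\ba^\top)$. As $\ba\perp\bb$, the new coordinate vector is $(I+z\bb\ba^\top)\bbeta'$. With $N'=\bbeta'\bbeta'^\top$, the new potential is
\begin{equation}\label{eq:product}
\big(\tr N-2z\,\ba^\top N\bb+z^2\bb^\top N\bb\big)\big(\tr N'+2z\,\ba^\top N'\bb+z^2\ba^\top N'\ba\big).
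\end{equation}
Let $H\succeq0$. From $\E[\bb\bb^\top|\ba]=(I-\ba\ba^\top)/(D-1)$ and $\E[\ba^\top M\ba\,\ba^\top H\ba]=(\tr M\tr H+2\tr(MH))/(D(D+2))$, we get
\[
(D-1)(D+2)\,\E[g\,\ba^\top H\bb]=\tr(MH)-\tr(M)\tr(H)/D .
\]
Apply this to $H=N$ and $H=N'$. The terms with $1/D$ cancel, and the part of \eqref{eq:product} that is linear in $z$ has mean
\[
\frac{2\eta\varphi}{\tr M}\Big(\tr(N)\,\bbeta'^\top M\bbeta'-\tr(MN)\|\bbeta'\|^2\Big).
\]
For every fixed $p$, the $L^p$ norms of $\ba^\top H\ba$, $\bb^\top H\bb$ and $\ba^\top H\bb$ are $O(\tr(H)/D)$, and that of $g$ is $O(\tr(M)/D)$. The normalizer is independent of $(\ba,\bb,g)$. By H\"older's inequality, the terms of degree two to four in $z$ therefore contribute at most
\[
C(\eta^2D+\eta^2+\eta^3D+\eta^4D^2)\tr(N)\|\bbeta'\|^2\le C\eta^2D\tr(N)\|\bbeta'\|^2 .
\]
Thus the mean of \eqref{eq:product} is at most
\[
\Big[(1+C\eta^2D)\tr N-2\eta\frac{\tr(MN)}{\tr M}\Big]\|\bbeta'\|^2+C\eta\frac{\tr N}{\tr M}\,\bbeta'^\top M\bbeta' .
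\]
For small $c_0$, the square bracket lies in $[0.9\tr N,2\tr N]$. Insert \eqref{eq:a} and \eqref{eq:b}, and use $\tr N\le\tr M$ and $\eta\le c_0\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:learned}]
The first statement is the case $j=0$ of the second. Let $u_\ell^{(i)}$ be the expectation of $U^{\Sigma_i}$ after $\ell$ rounds, and let $u_\ell=u^{(0)}_\ell$. Lemma \ref{L:round} applies in all three phases.

\emph{Phase I.} Put $y=C\eta^2D$ and $e_0=C(\eta b_m+\eta^2D\sigma^2)$, with constants as obtained from Lemma \ref{L:round} for $\rho=\eta/c_0$. Take $c_1$ so small that $(1+y)^n\le2$. Dropping the negative terms in the lemma gives, for $\ell\le n$ and $i\le j$,
\[
u_\ell^{(i)}\le2(4R^2T_i+ne_0)=:W_i/8 .
\]
For $i\ge1$, the matrix $M-A^\top\Sigma_iA$ lies between $0$ and $M$ and has rank at most $i$. Hence
\[
\tr(M^2)\ge\big(\tr M-\tr(A^\top\Sigma_iA)\big)^2/i\ge\tr(M)\big(\tr M-2\tr(A^\top\Sigma_iA)\big)/i .
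\]
The lemma with $S=\Sigma$ now gives $u_\ell\le(1+y)u_{\ell-1}-\frac{2\eta}i(u_{\ell-1}-2u^{(i)}_{\ell-1})+e_0$. For $\bar u_\ell=(1+y)^{-\ell}u_\ell-\ell e_0$ and every $1\le i\le j$, this implies
\[
\bar u_\ell\le\Big(1-\frac\eta i\Big)\bar u_{\ell-1}+\frac\eta{2i}W_i\le\Big(1-\frac\eta{2i}\Big)\max(\bar u_{\ell-1},W_i).
\]
We have $\bar u_0\le W_0$. Once $\bar u_\ell\le W_{i-1}$, the sequence is at most $W_i$ after $\lceil(2i/\eta)\log(W_{i-1}/W_i)\rceil$ more rounds, and it stays so. By summation by parts and $W_i/W_j\le T_i/T_j$, the level $W_j$ is reached within $j+(2/\eta)\sum_{i<j}\log(T_i/T_j)$ rounds. By assumption, this is at most $n$. Consequently,
\[
u_n\le C\big(R^2T_j+\sqrt{n/D}\,b_m+\sigma^2\big).
\]

\emph{Phase II.} Let $\eta_\ell$ be the rate in the $\ell$-th round. We have $\tr(M^2)\ge(\tr M)^2/D$ and $\eta_\ell\le c_1/D^2$. For small $c_1$, the lemma gives
\[
u_{n+\ell}\le(1-\eta_\ell/D)u_{n+\ell-1}+C(\eta_\ell b_m+\eta_\ell^2D\sigma^2).
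\]
Since $\eta_\ell(1-\eta_\ell/(2D))\le\eta_{\ell+1}$, induction shows, with the same $C$, that
\[
u_{n+\ell}\le u_n\prod_{r\le\ell}(1-\eta_r/D)+CDb_m+2CD^2\sigma^2\eta_{\ell+1}.
\]
For $\ell=n$, the product is at most $e^{-cn/D^3}$, and $\eta_{n+1}\le4D/n$. Using $e^{-cs}\le C\min(s^{-1/2},s^{-1})$ with $s=n/D^3$, we obtain
\[
u_{2n}\le C\big(R^2T_je^{-cn/D^3}+Db_m+\sigma^2D^3/n\big).
\]

\emph{Phase III.} Sum the lemma, with $S=\Sigma$ and $\eta=0$, over the last $n$ rounds. By convexity of $\mE$,
\[
\E\,\mE(\widehat\bt)\le\frac{2u_{2n}}{\rho n}+C(b_m+\rho D\sigma^2).
\]
Inserting $\rho=c_0\nu D/n$ and using $\nu\ge1$ proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{T:minimax}}

We use four classical facts.
\begin{itemize}
\item[(F1)] A central or noncentral $\chi^2_h$ variable is at most $s$ with probability at most $(es/h)^{h/2}$. By integration, $\E(\chi_h^2)^{-h/4}\le2(e/h)^{h/4}$.
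\item[(F2)] (Donsker--Varadhan) $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$. In particular, $P(\mathcal B)\log(1/Q(\mathcal B))\le\KL(P\|Q)+\log2$ for any event $\mathcal B$.
\item[(F3)] (Hardy) For smooth, positive and integrable $f$ on $\R^h$ with $h\ge3$, $\int f(\by)\|\by\|^{-2}d\by\le(h-2)^{-2}\int\|\nabla f\|^2/f$.
\item[(F4)] (Stam, see \cite{DCT}) A smooth density $f$ on $\R^h$ with finite variance and $J=\int\|\nabla f\|^2/f<\infty$ has entropy at least $\frac h2\log(2\pi eh/J)$.
\end{itemize}

The next lemma limits how fast adaptive projections reveal a covariance matrix. Passing from Fisher information to mutual information goes back to \cite{Efroimovich}, and the Fisher information of the posterior is also tracked in \cite{CGYZ}. Here Hardy's inequality controls the growth of its determinant.

\begin{Lemma}\label{L:fisher}
Let $G\in\R^{n\times p}$ have i.i.d.\ $\mN(0,1)$ entries, with $p\ge8$, and let $r\le3$. Given $G$ and $\bZ_1,\dots,\bZ_{\ell-1}$, let
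\[
\bZ_\ell\sim\mN(0,S_\ell),\qquad S_\ell=H_\ell^\top H_\ell+\Omega_\ell,\qquad H_\ell=G^\top U_\ell+V_\ell\in\R^{p\times r}.
\]
Assume that $U_\ell$, $V_\ell$ and $\Omega_\ell\succeq0$ depend only on $\bZ_1,\dots,\bZ_{\ell-1}$, and that $\inf_G\det S_\ell>0$. Then the mutual information $\mathcal I=I(G;\bZ_1,\dots,\bZ_k)$ is at most $24k/p$. If $n=1$ and always $U_\ell S_\ell^{-1}U_\ell^\top\le b$, then also $\mathcal I\le2kb$.
\end{Lemma}

\begin{proof}
Let $f_\ell$ be the posterior density of $G$ after $\ell$ observations, and let $\E_\ell$ be the expectation given these observations. Put $\Psi_\ell=\nabla\log f_\ell(G)\in\R^{n\times p}$ and $J_\ell=\E_\ell[\Psi_\ell\Psi_\ell^\top]$. The likelihood is smooth, positive and bounded in $G$, and its logarithmic gradient grows polynomially. So $J_\ell$ is finite. It is positive definite, since integration by parts gives $\E_\ell[\Psi_\ell G^\top]=-pI_n$. Also $J_0=pI_n$.

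Fix $\ell$ and drop the index from $\bZ,S,H,U$. Differentiating the Gaussian density gives
\[
\Psi_\ell-\Psi_{\ell-1}=U(S^{-1}\bZ\bZ^\top S^{-1}-S^{-1})H^\top .
\]
This is centered given $G$ and the past. Since $H^\top H\preceq S$ and $\E(\bxi\bxi^\top-I_r)^2=(r+1)I_r$ for standard normal $\bxi$,
\begin{equation}\label{eq:J}
\E_{\ell-1}J_\ell\preceq J+4\,\E_{\ell-1}[US^{-1}U^\top],\qquad J:=J_{\ell-1}.
\end{equation}
After rotating $\bZ$, we may assume $U^\top J^{-1}U=\operatorname{diag}(b_1,\dots,b_r)$. Let $\bu_i$ and $\bh_i$ be the columns of $U$ and $H$. Because $S\succeq H^\top H$,
\[
(S^{-1})_{ii}\le\dist\big(\bh_i,\operatorname{span}(\bh_{i'}:i'\ne i)\big)^{-2}.
\]
Suppose $b_i>0$ and put $\by=J^{-1}\bu_i/b_i$. Then $\by^\top\bu_i=1$, and $\by^\top\bu_{i'}=0$ for $i'\neq i$. The translation $G\mapsto G+\by\ba^\top$, $\ba\in\R^p$, therefore shifts $\bh_i$ by $\ba$ and fixes the other columns. On each such fiber, apply (F3) in $p-2$ coordinates orthogonal to the other columns. Integrating over all remaining coordinates gives
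\[
\E_{\ell-1}(S^{-1})_{ii}\le\frac{\E_{\ell-1}\|\Psi_{\ell-1}^\top\by\|^2}{(p-4)^2}=\frac1{b_i(p-4)^2}.
\]
Hence $\tr(J^{-1}\E_{\ell-1}[US^{-1}U^\top])\le3/(p-4)^2$. By \eqref{eq:J} and the concavity of $\det^{1/n}$,
\[
\E_{\ell-1}(\det J_\ell)^{1/n}\le(\det J_{\ell-1})^{1/n}\exp\big(12/(n(p-4)^2)\big).
\]
Iteration and Jensen's inequality give $\E\log\det(J_k/p)\le12k/(p-4)^2\le48k/p^2$.

Under the posterior, $J_k^{1/2}G\in\R^{np}$ has total Fisher information $n$. By (F4), the entropy of $f_k$ is at least $\frac{np}2\log(2\pi e)-\frac p2\log\det(J_k/p)$. The first term is the entropy of the prior. Thus $\mathcal I\le\frac p2\E\log\det(J_k/p)\le24k/p$. For the last claim, use instead $\E J_k\le p+4kb$, which follows from \eqref{eq:J}.
\end{proof}

Next we consider an auxiliary experiment. Let $\bvt$ be uniform on the sphere of radius $r$ in $\R^n$, $n\ge2$. An observer starts with the subspace $S=\{0\}$. It makes $\lfloor n/2\rfloor$ disclosures and $k$ measurements. Their order and their parameters are chosen adaptively, possibly using independent randomness.
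\begin{itemize}
\item In a \emph{disclosure}, it chooses a unit vector $\bu\perp S$, sees $\bu^\top\bvt$ and adds $\bu$ to $S$.
\item In a \emph{measurement}, it chooses $F\in\R^{n\times2}$ with columns in $S^\perp$ and $\|F\|^2\le\omega$. It sees $\bz^\top P_{S^\perp}\bvt+\epsilon$ and $\bg+F^\top\bz$. Here $\bz,\bg$ are standard normal, $\epsilon\sim\mN(0,\sigma^2)$, and all three are fresh and independent.
\end{itemize}

\begin{Lemma}\label{L:observer}
Let $\Lambda=\log(r^2/\dist(\bvt,S)^2)$ for the final $S$. If $\omega\le1/4$ and $\omega k\min(1,r^2/\sigma^2)\le n^2$, then $\E\Lambda\le C$.
\end{Lemma}

\begin{proof}
We compare the information in a measurement with the movement of the posterior mean, in the spirit of information ratio arguments \cite{RVR}. Condition on everything seen before the $\ell$-th measurement, and write $\E_\ell$ for this conditional expectation. The number $s_\ell^2=\sigma^2+r^2-\|P_S\bvt\|^2$ is known. Let $\zeta$ be the first observed quantity divided by $s_\ell$, and let $\bZ$ be the second. Given $\bvt$, the pair $(\zeta,\bZ)$ is centered normal with covariance
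\[
\Gamma_{\ba}=\begin{pmatrix}1&\ba^\top\\ \ba&I_2+F^\top F\end{pmatrix}\succeq\tfrac12I_3,\qquad\ba=F^\top\bvt/s_\ell,\quad\|\ba\|\le\tfrac12 .
\]
For two values $\ba,\ba'$, the symmetrized divergence equals
\[
\tfrac12\tr\big(\Gamma_{\ba}^{-1}(\Gamma_{\ba}-\Gamma_{\ba'})\Gamma_{\ba'}^{-1}(\Gamma_{\ba}-\Gamma_{\ba'})\big)\le4\|\ba-\ba'\|^2 .
\]
By convexity, the conditional mutual information $I_\ell$ between $\bvt$ and the measurement is at most $8\E_\ell\|\ba-\E_\ell\ba\|^2$. Let $\Delta_\ell$ be the change of the posterior mean of $\bvt$ caused by the measurement. Since $\E_\ell[\zeta\bZ\mid\bvt]=\ba$ and $\E_\ell\|\zeta\bZ\|^2\le8$,
\[
\E_\ell\|\ba-\E_\ell\ba\|^2=\E_\ell[(\bvt-\E_\ell\bvt)^\top F\zeta\bZ]/s_\ell=\E_\ell[\Delta_\ell^\top F\zeta\bZ]/s_\ell\le\big(8\omega\,\E_\ell\|\Delta_\ell\|^2/s_\ell^2\big)^{1/2}.
\]
Therefore $\sum_\ell\E I_\ell\le C\sqrt{\omega kW}$, where $W=\E\sum_\ell\|\Delta_\ell\|^2/s_\ell^2$.

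The $\Delta_\ell$ are martingale increments, so $\E_i\sum_{\ell\ge i}\|\Delta_\ell\|^2\le s_i^2-\sigma^2$. This gives $W\le r^2/\sigma^2$. The $s_i$ are non-increasing, so summation by parts with $s_0^{-2}:=0$ also gives
\[
W\le\E\sum_i(s_i^{-2}-s_{i-1}^{-2})s_i^2\le1+\E\log(s_1^2/s_k^2)\le1+\E\Lambda .
\]
Hence $\sum_\ell\E I_\ell$ is finite and at most $Cn\sqrt{1+\E\Lambda}$.

Let $P$ be the joint law of $\bvt$ and the transcript. Define $Q$ in the same way, except that each measurement is drawn from its predictive distribution under $P$ given the preceding transcript, independently of $\bvt$. By the chain rule, $\KL(P\|Q)=\sum_\ell\E I_\ell$. Under $Q$, induction shows that $P_{S^\perp}\bvt$ remains uniform on a sphere in $S^\perp$, given the transcript. So $e^{-\Lambda}$ has the law of $\chi_h^2/(\chi_h^2+\chi^2_{n-h})$ with $h=\lceil n/2\rceil$. This ratio is independent of its denominator. By (F1) and Jensen's inequality, $\E_Qe^{h\Lambda/4}\le2(en/h)^{h/4}$. Now (F2) shows that $\E\Lambda$ is finite and at most $C+C\sqrt{1+\E\Lambda}$.
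\end{proof}

\begin{proof}[Proof of Theorem \ref{T:minimax}]
For the upper bound, let $j$ attain the minimum in $\overline k(\delta)$. Apply Theorem \ref{T:learned} with $\bt_0=0$, $\nu=\tau_j/m$ and the sequence $\delta\tau_i/R^2$ in place of $T_i$. Its conditions follow from $k\ge Cm(\gamma_j^2+\tau_j)$. Each term in \eqref{eq:main} is at most $C\delta$.

For the lower bound, assume for a small universal $c_2$ that
\begin{equation}\label{eq:small}
k\le c_2m(j^2+\tau_jx)\qquad\text{for all }0\le j\le m.
\end{equation}
We bound Bayes risks, so we may assume that the method is deterministic. Note that $\tau_m=m\le d$.

\emph{Case 1: $m<64$.} Then \eqref{eq:small} with $j=m$ gives $x\ge2k$, so $k\le\sigma^2/\delta$. Take $\Sigma=\operatorname{diag}(\delta/R^2,0,\dots,0)$ and $\bt_\star=\pm R\mathbf e_1$. The divergence between the two laws of the full data is $2k\delta/\sigma^2\le2$. Le Cam's two-point bound gives $\mR_k\ge c\delta$.

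From now on, $m\ge64$. We let $\Sigma$ and $\bt_\star$ vanish outside the first $m$ coordinates and work in $\R^m$. We may assume that step $\ell$ reveals $Y$ and the projection of $\bX$ on a plane $E_\ell$, with orthonormal basis $O_\ell\in\R^{m\times2}$. Put $\mu=\delta/(4R^2)$, $\bvt=\sqrt\mu\,\bt_\star$ and $r^2=\mu R^2=\delta/4$. By the minimality of $m$ and the definition of $x$,
\begin{equation}\label{eq:mu}
m\mu\le T_{m-1}/2,\qquad\min(1,r^2/\sigma^2)\le2/x .
\end{equation}

\emph{Case 2: $k\le m^2x$.} Take $\Sigma=\mu I_m$, which is admissible by \eqref{eq:mu}. Let $\bvt\sim\mN(0,v^2I_m)$ with $v^2=r^2/(4m)$. Then $\|\bt_\star\|\le R$ with probability at least $3/4$. Lemma \ref{L:fisher} applies with $n=1$, $p=m$, $H_\ell=[\bvt,O_\ell]$, $\Omega_\ell=\operatorname{diag}(\sigma^2,0,0)$ and $b=v^2/\sigma^2$. It bounds the information about $\bvt$ by $Ck/(mx)\le Cm$. If $\widetilde\bt$ were independent of $\bvt$, the event $\{\mE(\widetilde\bt)\le cr^2\}$ would have probability at most $(4ec)^{m/2}$, by (F1). By (F2), its actual probability is at most $1/4$ for small $c$. Hence $\mR_k\ge cr^2/2$.

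\emph{Case 3: $k>m^2x$.} Let $p=\lceil\sqrt{k/m}\,\rceil$. Using \eqref{eq:small} first with $j=m$ and then with $j=p$, we find
\begin{equation}\label{eq:p}
8\le p\le m/2,\qquad k\le mp^2,\qquad m^2x<k\le2c_2m\tau_px .
\end{equation}
In particular $\tau_p>m$, so $\tau_p=R^2T_p/\delta$. Let $\bvt$ be uniform on the sphere of radius $r$, and let $G\in\R^{m\times p}$ be an independent matrix with i.i.d.\ $\mN(0,1)$ entries. Put
\[
\Gamma=P_{\bvt^\perp}G,\qquad w=\frac{\tau_p}{2mp},\qquad\Sigma=\mu(I_m+w\Gamma\Gamma^\top).
\]
By Markov's inequality, $\mu w\|\Gamma\|_F^2\le T_p/2$ with probability at least $3/4$. On this event $\Sigma$ is admissible, by \eqref{eq:mu} and because $\Gamma$ has rank $p$. With independent standard normal $\bz$ and $\bg$, a sample can be written as
\[
\bX=\sqrt\mu\,(\bz+\sqrt w\,\Gamma\bg),\qquad Y=\bz^\top\bvt+\epsilon .
\]
By rotation invariance, $\bvt$ given $\Gamma$ is uniform on the sphere of radius $r$ in $\operatorname{range}(\Gamma)^\perp$.

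\emph{Step 1: Reduction to the auxiliary experiment.} Let $K$ be a large universal constant, fixed in Step 3. Put $\omega=K/(pw)=2Km/\tau_p$ and $N=\lfloor m/16\rfloor$. An observer who knows $\Gamma$ simulates the method, starting from $S=\operatorname{range}(\Gamma)$. It calls $E_\ell$ \emph{exceptional} if
\begin{equation}\label{eq:exceptional}
\dist(\by,S)^2>(K/p)\|\Gamma^\top\by\|^2\quad\text{for some }\by\in E_\ell .
\end{equation}
In that case it adds $E_\ell$ to $S$, using at most two disclosures. The observer stops after the $N$-th exceptional plane.

If it has not stopped, the current $S$ satisfies $O_\ell^\top P_{S^\perp}O_\ell\preceq\omega B^2$, where $B=(wO_\ell^\top\Gamma\Gamma^\top O_\ell)^{1/2}$. So $P_{S^\perp}O_\ell=FB$ for some $F$ with columns in $S^\perp$ and $\|F\|^2\le\omega$. With $\bg'\sim\mN(0,I_2)$, we have jointly in distribution
\[
O_\ell^\top\bX/\sqrt\mu=O_\ell^\top P_S\bz+B(\bg'+F^\top\bz),\qquad Y=(P_S\bz)^\top P_S\bvt+(\bz^\top P_{S^\perp}\bvt+\epsilon).
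\]
The observer knows $P_S\bvt$ and can draw $P_S\bz$ itself. One measurement therefore simulates the step exactly. If the observer stops, we let the method continue on genuine samples, which the observer does not see. Otherwise the observer adds $\widetilde\bt$ to $S$ at the end.

This uses at most $2N+1\le\lfloor(m-p)/2\rfloor$ disclosures. Pad with arbitrary disclosures and measurements. By \eqref{eq:mu} and \eqref{eq:p}, $\omega\le4c_2K$ and $\omega k\min(1,r^2/\sigma^2)\le8c_2Km^2$. If $c_2\le1/(32K)$, Lemma \ref{L:observer} applies in $\operatorname{range}(\Gamma)^\perp$. Thus $\Lambda\le\Lambda_0$ with probability at least $3/4$, where $\Lambda_0$ is universal and does not depend on $K$.

\emph{Step 2: The information about $G$.} Condition on $\bvt$ and on the values of $\bz^\top\bvt$ and $\epsilon$ in all samples. These are independent of $G$. Let $U$ be an orthonormal basis of a plane in $\bvt^\perp$ that contains $P_{\bvt^\perp}E_\ell$. The $\ell$-th observation is then a function of $U^\top(\bz+\sqrt w\,G\bg)\sim\mN(0,I_2+wU^\top GG^\top U)$. Lemma \ref{L:fisher} gives
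\begin{equation}\label{eq:info}
I\big(G;(\bvt,\text{observations})\big)\le24k/p\le24mp .
\end{equation}

\emph{Step 3: The observer rarely stops.} Put $K'=Ke^{-\Lambda_0}$. For indices $\ell_1<\dots<\ell_N$, let $S_i$ be the span of $\bvt,E_{\ell_1},\dots,E_{\ell_{i-1}}$. Let $\mathcal B$ be the event that, for some such indices and every $i\le N$,
\begin{equation}\label{eq:B}
\dist(\by,S_i)^2>(K'/p)\|G^\top P_{\bvt^\perp}\by\|^2\quad\text{for some }\by\in E_{\ell_i}.
\end{equation}
For $\by$ and $S$ as in \eqref{eq:exceptional}, computing the area spanned by $P_{S^\perp}\by$ and $P_{S^\perp}\bvt$ in two ways gives
\[
\dist(\by,S+\R\bvt)=\dist(\by,S)\,\frac{\dist(\bvt,S+\R\by)}{\dist(\bvt,S)}\ge e^{-\Lambda/2}\dist(\by,S).
\]
At the $i$-th exceptional plane, $S_i\subseteq S+\R\bvt$. So $\mathcal B$ occurs whenever the observer stops and $\Lambda\le\Lambda_0$.

Let $Q$ be the product of the laws of $G$ and of $(\bvt,\text{observations})$. Under $Q$, fix $\bvt$, the planes and the indices, and condition on $G^\top P_{S_i}$. This determines the first $i-1$ events \eqref{eq:B}. Choose a basis $\by_1,\by_2$ of $E_{\ell_i}$ whose projections on $S_i^\perp$ are orthogonal and have length $0$ or $1$. Put $\bh_a=G^\top P_{\bvt^\perp}\by_a$. Event \eqref{eq:B} implies $\dist(\bh_a,\R\bh_{3-a})^2<2p/K'$ for some $a$ whose projection has length one. For such $a$, the vector $\bh_a$ given $\bh_{3-a}$ is normal with covariance $I_p$. By (F1), the conditional probability of \eqref{eq:B} is at most $2(4e/K')^{p/4}$, provided $K'\ge4e$.

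Since $N\ge m/32$, there are at most $(ek/N)^N\le(32ep^2)^N$ choices of indices. For a sufficiently large universal $K$,
\[
Q(\mathcal B)\le\big(64ep^2(4e/K')^{p/4}\big)^N\le e^{-100mp}.
\]
By (F2) and \eqref{eq:info}, the actual probability of $\mathcal B$ is at most $1/4$.

With probability at least $1/4$, therefore, $\Sigma$ is admissible, $\Lambda\le\Lambda_0$ and $\mathcal B$ fails. Then the observer does not stop, $\widetilde\bt$ lies in the final $S$, and
\[
\mE(\widetilde\bt)\ge\mu\|\widetilde\bt-\bt_\star\|^2\ge\dist(\bvt,S)^2\ge e^{-\Lambda_0}\delta/4 .
\]
Hence $\mR_k\ge e^{-\Lambda_0}\delta/16$.
\end{proof}

\subsection{Proof of Corollary \ref{C:rates}}

(i) Let $\psi$ be the claimed rate. The zero estimator has risk at most $R^2T_0\le\sigma^2$, which is at most $C\sigma^2m^2/k$ if $n<D^2$. If $n\ge D^2$, use \eqref{eq:main} with $\nu=1$. By $e^{-s}\le1/s$, its last term is at most $CR^2T_0m^2/k\le C\sigma^2m^2/k$. So $\mR_k\le C\psi$.

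For the lower bound, take $\delta=c_3\psi$ with $c_3\le1/2$, and let $m=m(\delta)$. Then $R^2T_m/m\le\psi/2$, and so $\sigma^2m^2/k\ge\psi/2$. Thus $k\le2c_3m^2x\le2c_3\underline k(\delta)$, and Theorem \ref{T:minimax} applies for small $c_3$.

(ii) Constants may now depend on $q$. As long as $m<d$, we have $m\asymp\delta^{-1/q}$ and $\tau_j\asymp(j+1)^{1-q}/\delta$ for $j\le m$. Moreover $\gamma_j\le(q-1)\log((j+1)^j/j!)\le(q-1)j$, so $\overline k(\delta)\lesssim\underline k(\delta)$. Up to constants, the minimum in $\underline k(\delta)$ is attained at $j\asymp\min\{m,(x/\delta)^{1/(q+1)}\}$. Hence
\[
\underline k(\delta)\asymp m(x/\delta)^{\frac2{q+1}}+m^2x\asymp\sigma^2\delta^{-\frac{q+2}q}+\sigma^{\frac4{q+1}}\delta^{-\frac{5q+1}{q(q+1)}}+\delta^{-\frac{3q+1}{q(q+1)}},
\]
where the term $\delta^{-2/q}$ has been absorbed in the last one. If $\psi$ is the claimed rate, the right-hand side is of order $k$ at $\delta=\psi$. Apply Theorem \ref{T:minimax} with a small and with a large multiple of $\psi$, using the zero estimator if the latter exceeds one. Since $\psi\ge k^{-q/2}$, the assumption $d\ge C_q\sqrt k$ guarantees $m<d$ in both cases. \qed

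\end{document}
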